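# LINEAR FRACTIONAL PROGRAMS OVER 0/1 POLYTOPES WITH $k$ SIDE CONSTRAINTS: A STRONGLY POLYNOMIAL BOUND WHOSE EXPONENT DOES NOT DEPEND ON $k$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We maximize a linear function, or a linear fractional function with positive denominator, over a 0/1 polytope in $\mathbb R^n$ cut by $k$ arbitrary linear inequalities. The polytope is known only through a linear optimization oracle. We give a deterministic algorithm that finds exact primal and dual solutions with $n^4(k\log n)^{O(1)}$ oracle calls and $k^{O(k)}n^6$ further arithmetic operations, whatever the size of the coefficients. In the earlier general bounds of this kind, which come from parametric search, the exponent of $n$ grows with $k$. As a consequence, Tardos' strongly polynomial bound for bounded combinatorial linear programs remains valid after $O(\log n/\log\log n)$ arbitrary rows are added.

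**KEYWORDS:** Linear fractional programming; Charnes–Cooper transformation; Dantzig–Wolfe decomposition; strongly polynomial algorithm; fixed-parameter tractability.

**AMS Subject Classification:** 90C32, 90C05, 90C27, 90C60

## 1. Introduction

A tractable combinatorial problem often has to be solved with a ratio as objective and with some extra resource constraints. This leads to the problem

$$\text{(P)}\qquad \text{Max } F(x)=\frac{c^Tx+c_0}{d^Tx+d_0}\qquad\text{s.t. } Ax\le b,\quad x\in\operatorname{conv}X,$$

where $\emptyset\ne X\subset\{0,1\}^n$, $A$ is a real $k\times n$ matrix, and $d^Tx+d_0>0$ on $X$. The case $d=0$, $d_0=1$ is linear programming. Without loss of generality, $n,k\ge2$. The set $X$ is given by a *pricing oracle*: for an affine function on $\mathbb R^n$, it returns a point of $X$ at which the function is negative, or reports that there is none. Any routine for linear optimization over $X$ provides such an oracle.

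Son and Khoa [17] showed that the transformations of Charnes–Cooper [2] and Dinkelbach [9] lead to the same dual problem, from which Seshan's dual [16] follows by a substitution. Written over the points of $X$, this common dual is

$$\text{(Q)}\qquad \text{Min }\lambda\qquad\text{s.t. }\ \lambda(d^Tx+d_0)+w^T(Ax-b)-(c^Tx+c_0)\ge0\ \ (x\in X),\quad w\ge0 .$$

It has $k+1$ variables and up to $2^n$ constraints. Generating these constraints with the oracle is the Dantzig–Wolfe decomposition [8]. We ask how much work is needed to solve (Q) exactly, when the bound must not depend on the coefficients.

Without side constraints the answer is satisfactory. Dinkelbach's method needs only polynomially many linear optimizations [15], and a variant needs $O(n\log n)$ [7].

With side constraints, the ellipsoid method [12] is polynomial, but its running time depends on the encoding length of the data. The rounding of Frank and Tardos [11] removes this dependence for a linear objective, but not for the rows of $A$. Norton, Plotkin and Tardos [14] and Cohen and Megiddo [5] obtained strongly polynomial algorithms for each fixed $k$ by multidimensional parametric search; see [6] for a recent use. They simulate the pricing routine with symbolic multipliers. Each multiplier adds a level of recursion, and each level multiplies the time bound by at least the number of successive rounds of comparisons in the routine. Unless the routine is highly parallel, the exponent of $n$ therefore grows linearly with $k$.

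We show that this growth can be avoided for every pricing oracle.

**Theorem 1.1.** *There is a deterministic algorithm that either proves* (P) *infeasible or finds optimal solutions of* (P) *and* (Q). *It makes $n^4(k\log n)^{O(1)}$ calls to the pricing oracle and $k^{O(k)}n^6$ further arithmetic operations and comparisons. For rational data, the numbers computed from the data have polynomial encoding length.*

Thus the number of calls is polynomial in both $n$ and $k$. If the oracle is strongly polynomial, as it is for matchings and for the intersection of two matroids, then the whole algorithm is strongly polynomial for $k=O(\log n/\log\log n)$. We also obtain the following extension of Tardos' theorem [18], which covers network flows with arbitrary finite capacities and $k$ side constraints.

**Theorem 1.2.** *Let $E$ be an integer matrix of encoding length $\sigma$. Suppose that $\{x\ge0\mid Ex\le h\}$ is a nonempty polytope on which $d^Tx+d_0>0$. With this polytope in place of $\operatorname{conv}X$, problem* (P) *can be solved in $k^{O(k)}\sigma^{O(1)}$ arithmetic operations and comparisons, for all rational $A,b,c,c_0,d,d_0,h$.*

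The idea is as follows. Near a given dual point, the known constraints are controlled by $k+2$ of them. Which ones depends on the point, and trying all choices would cost $n^{\Omega(k)}$. Our algorithm chooses its queries from a memory of only $(k\log n)^{O(1)}$ constraints, namely a small sample from each of a few dyadic blocks of its history. We prove that these samples control almost all earlier constraints, wherever the point is. A long unsuccessful run then contains a long sequence of constraints, each far outside the hull of its predecessors. For 0/1 vectors this is impossible.

Several ingredients have earlier sources. Cutting a finite set of candidates at a central point is familiar from the learning of halfspaces, and sampling constraints goes back to Clarkson [4]. The dyadic memory resembles the logarithmic method [1] and the depth-robust graphs of [10]. Lemma 2.3(ii) is a form of a lemma of Goemans (see [15]).

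Section 2 fixes the notation and collects the tools. Section 3 gives the algorithm and proves the theorems.

## 2. Preliminaries and notations

We work with a more general system. Let $m,n\ge2$, and let $\mathcal V$ be the $(m+1)$-dimensional space of affine functions on $\mathbb R^m$. Given $\omega_1,\dots,\omega_n\in\mathcal V$, put $g_a=\sum_i a_i\omega_i$ for $a\in\mathbb R^n$. For a set $\mathcal A\subset\{0,\pm1\}^n$, consider

$$\text{(S)}\qquad g_a(p)\ge0\ \ (a\in\mathcal A),\qquad p\in\mathbb R^m_+ .$$

Given $p\in\mathbb R^m_+$, the oracle either reports that $p$ is feasible or returns some $a\in\mathcal A$ with $g_a(p)<0$. A function $g_a$ obtained in this way is called a *cut*.

We write $\prec$ for the lexicographic order. Every nonempty polyhedron in $\mathbb R^m_+$ has a $\prec$-least point, and this point is a vertex. To *solve* a system such as (S) means to find at most $m+1$ of its inequalities that have the same least solution in $\mathbb R^m_+$ as the whole system, or that have no solution if the whole system has none.

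A *wedge* is an intersection of at most four open or closed halfspaces. The wedges in dimension at most $m+1$ cut out $N^{O(m)}$ subsets of an $N$-point set, and these subsets can be listed in $N^{O(m)}m^{O(m)}$ operations. Hence the following results of Chazelle and Matoušek apply.

**Lemma 2.1.** ([3]) *There are deterministic algorithms for the following tasks.*

(i) *Given a finite multiset $Y$ in a space of dimension at most $m+1$ and $0<\gamma<1$, find a $\gamma$-approximation of $Y$ of size $(m/\gamma)^{O(1)}$ in $(m/\gamma)^{O(m)}|Y|$ operations. This is a submultiset $Y'$ such that the proportions of $Y$ and of $Y'$ in any wedge differ by at most $\gamma$.*

(ii) *Solve an explicit system of $N$ linear inequalities in $\mathbb R^m_+$ in $m^{O(m)}N$ operations.*

In particular, a wedge that misses $Y'$ contains at most $\gamma|Y|$ members of $Y$.

The next lemma lets a few oracle calls deal with many points at once. We say that a point $q$ is *excluded* if we have found a cut $g$ with $g(q)<0$, or a feasible point $\bar p\preceq q$.

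**Lemma 2.2.** *All points of a finite nonempty set $C\subset\mathbb R^m_+$ can be excluded with at most $(2m+2)\ln|C|+1$ oracle calls. Each call is accompanied by $m^{O(m)}|C|+O(mn)$ operations.*

*Proof.* Let $C'$ be the set of points not yet excluded, and let $Y$ be a $\frac1{2m+2}$-approximation of $C'$. By the centerpoint theorem [13], there is $\bar p\in\operatorname{conv}Y$ such that every closed halfspace containing $\bar p$ contains at least $|Y|/(m+1)$ points of $Y$.

Such a point is found in $m^{O(m)}$ operations. Inside the affine hull of $Y$, intersect the closed halfspaces that are bounded by hyperplanes spanned by $Y$ and contain more than $\frac m{m+1}|Y|$ of its points.

Every closed halfspace containing $\bar p$ contains at least $|C'|/(2m+2)$ points of $C'$. Call the oracle at $\bar p$. If it returns a cut $g$, all points with $g(q)\le g(\bar p)$ are excluded. If $\bar p$ is feasible, the remaining points satisfy $q\prec\bar p$. Their convex hull then misses $\bar p$, so some closed halfspace containing $\bar p$ contains none of them. In both cases $|C'|$ is multiplied by at most $1-\frac1{2m+2}$. □

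Integrality enters only through the following lemma. Denote by $\operatorname{aco}Y$ the convex hull of $Y\cup(-Y)\cup\{0\}$. A *dyadic range* is an interval $(2^j,2^{j+1}]$ with $j\in\mathbb Z$. Put

$$\ell=\lceil2\log_2n\rceil+1,\qquad \nu=2n\ell .$$

**Lemma 2.3.** *Let $a_1,\dots,a_N\in\{0,\pm1\}^n$.*

(i) *If $a_t\notin n^2\operatorname{aco}\{a_s\mid s<t\}$ for all $t$, then $N\le3n/2$.*

(ii) *The absolute value of a linear form on $\{0,\pm1\}^n$ meets at most $\nu$ dyadic ranges.*

(iii) *If $g_{a_t}\notin 2(m+1)\operatorname{aco}\{g_{a_s}\mid s<t\}$ for all $t$, then $N\le(m+1)\nu$.*

*Proof.* (i) Call a term *new* if it is outside the span of its predecessors, and let $r\le n$ be the number of new terms. Let $V_t$ be the largest $r$-dimensional volume of a parallelepiped spanned by $r$ terms, each of which is new or has index at most $t$. By integrality and Hadamard's inequality,

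$$1\le V_0\le V_1\le\dots\le V_N\le n^{n/2}.$$

Suppose that $a_t$ is not new, and take a family attaining $V_{t-1}$. Counting dimensions shows that its members of index less than $t$ form a basis of $\operatorname{span}\{a_s\mid s<t\}$. The coefficients of $a_t$ in this basis have absolute sum greater than $n^2$, so one of them exceeds $n$ in absolute value. Exchanging the corresponding member for $a_t$ gives $V_t>nV_{t-1}$. Hence at most $n/2$ terms are not new.

(ii) Fix a residue of $j$ modulo $\ell$. Choose one vector for each range with this residue that is met, and list these vectors by increasing absolute value of the form. Consecutive values have ratio greater than $2^{\ell-1}\ge n^2$, so (i) applies. Each residue therefore accounts for at most $2n$ ranges.

(iii) Split the sequence $g_{a_t}$ into consecutive groups of $(m+1)\ell$ terms. Suppose that all terms of a complete group lie in $n^2\operatorname{aco}Y$, where $Y$ consists of the terms before the group. Let $r\le m+1$ be the dimension of $\operatorname{span}Y$, and consider the largest $r$-dimensional volume spanned by the terms seen so far.

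By the exchange argument above, each term of the group at least doubles this volume. By multilinearity, the whole group multiplies it by at most $n^{2r}<2^{(m+1)\ell}$. This is a contradiction.

So each complete group has a term outside the corresponding set $n^2\operatorname{aco}Y$. Since $a\mapsto g_a$ is linear, the vectors $a_t$ of these terms satisfy (i). Thus $N\le(3n/2+1)(m+1)\ell\le(m+1)\nu$. □

Finally, fix a point $\hat p\in\mathbb R^m_+$. Let $B=(f_0,\dots,f_m)$ be a basis of $\mathcal V$ whose members are nonnegative at $\hat p$. Write $g=\sum_i\alpha_i(g)f_i$, and define the seminorm

$$\|g\|_B=\sum_{i=0}^m|\alpha_i(g)|\,f_i(\hat p).$$

We say that $B$ *covers* $g$ if $|\alpha_i(g)|f_i(\hat p)\le g(\hat p)$ for every $i$. In that case $\|g\|_B\le(m+1)g(\hat p)$.

**Lemma 2.4.** *Let $G$ be a finite spanning subset of $\mathcal V$ whose members are nonnegative at $\hat p$. Then $G$ contains a basis that covers every member of $G$.*

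*Proof.* For $\eta>0$, choose a basis in $G$ maximizing $|\det(f_0,\dots,f_m)|/\prod_i(f_i(\hat p)+\eta)$. Exchanging $f_i$ for $g\in G$ shows that $|\alpha_i(g)|(f_i(\hat p)+\eta)\le g(\hat p)+\eta$. One basis is chosen for a sequence of values of $\eta$ tending to $0$, and this basis has the required property. □

## 3. Main results

### 3.1. Using a short memory to solve (S)

**Theorem 3.1.** *The system* (S) *can be solved deterministically with $n^4(m\log n)^{O(1)}$ oracle calls and $m^{O(m)}n^6$ further operations.*

We first fix the parameters. Put

$$\varepsilon=\frac1{4(m+1)^3},\qquad M=8(m+1)^4 .$$

Let $T_1$ and $T_2$ be the least powers of two such that

$$T_1>2(m+1)\nu(\nu+1),\qquad T_2\ge8(m+1)^2M^3\nu^2 . \tag{3.1}$$

Put $T=T_1T_2$ and $L=\log_2T+1$. Finally, put $\Lambda=m\log_2n\ge2$ and $\gamma=\lceil\Lambda\rceil^{-\kappa}$, where $\kappa$ is an absolute constant chosen below.

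The algorithm runs for $T$ rounds. A *block* is a set of rounds of the form $\{j2^i+1,\dots,(j+1)2^i\}\subset\{1,\dots,T\}$. Every round lies in exactly $L$ blocks. When a block $I$ is complete, let $S_I$ be the multiset of cuts found during $I$. Compute a $\gamma$-approximation $R_I$ of $S_I$ in $\mathcal V$, taking $R_I$ empty if $S_I$ is empty.

The binary expansion of $t-1$ partitions $\{1,\dots,t-1\}$ into at most $L$ blocks of decreasing length. We call them the blocks *used in round $t$*. With $B_0=\{1,p_1,\dots,p_m\}\subset\mathcal V$, the *memory* in round $t$ is

$$R(t)=B_0\cup\bigcup\{R_I\mid I\text{ is used in round }t\}.$$

**Algorithm.** For $t=1,\dots,T$, perform Steps 1 and 2.

*Step 1.* For each basis $B=(f_0,\dots,f_m)\subset R(t)$ of $\mathcal V$, let $H(t,B)$ consist of $p_1,\dots,p_m$, $f_0,\dots,f_m$, and all functions

$$v\,\alpha_i(g)f_i+u\,\alpha_j(g)f_j,\qquad g\in R(t),\quad i\ne j,\quad u,v\in\{1,\dots,M\}.$$

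Let $C(t)$ be the set of points of $\mathbb R^m_+$ that are, for some $B$, the unique common zero of $m$ members of $H(t,B)$.

*Step 2.* Exclude all points of $C(t)$ by Lemma 2.2, using only answers obtained in this round.

After round $T$, solve the explicit system formed by all the cuts found.

We now count the work. We have $T=n^4\Lambda^{O(1)}$ and $L=O(\Lambda)$. Therefore $|R(t)|\le\Lambda^{O(\kappa)}$ and $|C(t)|\le\Lambda^{O(\kappa m)}$. By Lemma 2.2, the number of calls in a round is at most some $J=O(\kappa m^2\log\Lambda)$. It follows that $(m+1)^2M^2LJ\gamma=O(\kappa\Lambda^{14-\kappa})$, with an absolute implied constant. We fix $\kappa$ so large that

$$(m+1)^2M^2LJ\gamma\le\tfrac14\qquad\text{for all }m,n\ge2. \tag{3.2}$$

The total number of calls is at most $JT=n^4\Lambda^{O(1)}$. By Lemmas 2.1 and 2.2, the remaining work is $n^5\Lambda^{O(m)}$. Since $(\ln n)^j\le j!\,n$ for every $j$, this is at most $m^{O(m)}n^6$.

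Only cuts are carried from one round to the next. All other numbers that depend on the data are obtained from cuts by a bounded number of nested determinant computations. For rational data they therefore have polynomial encoding length.

It remains to prove that the output is correct. If the final system is infeasible, so is (S). Otherwise let $\hat p$ be its least solution. If $\hat p$ satisfies (S), it is the least solution of (S), and we are done.

**In Sections 3.2 and 3.3 we suppose that $\hat p$ violates (S), and derive a contradiction.** We shall use two facts:

- Every cut found is nonnegative at $\hat p$.
- We have $\hat p\prec\bar p$ for every feasible point $\bar p$ of (S).

Seminorms and covering refer to this point $\hat p$.

### 3.2. Using coordinate ratios to obtain many sharp cuts

An *epoch* is a block of length $T_2$, so there are $T_1$ epochs. Let $t_0$ be the first round of an epoch $K$, and let $t\in K$. The blocks used in round $t$ are those used in round $t_0$, together with blocks contained in $K$. In particular, $R(t_0)\subset R(t)$.

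Call a cut $g$ *sharp* for a basis $B$ if

$$g(\hat p)<\varepsilon\|g\|_B .$$

This means that the terms of $g$ in the basis $B$ nearly cancel at $\hat p$.

**Proposition 3.2.** *Let $K$ be an epoch with first round $t_0$, and let $B\subset R(t_0)$ be a basis of $\mathcal V$. Then at least $T_2/2$ rounds of $K$ produce a cut that is sharp for $B$.*

*Proof.* Write $B=(f_0,\dots,f_m)$ and $y_i=f_i(\hat p)\ge0$. For $t\in K$, consider the polyhedron of all $p$ such that, for every $\varphi\in H(t,B)$,

$$\varphi(\hat p)\ge0\Rightarrow\varphi(p)\ge0,\qquad \varphi(\hat p)\le0\Rightarrow\varphi(p)\le0 . \tag{3.3}$$

It contains $\hat p$ and lies in $\mathbb R^m_+$. Its least point $q_t$ is a vertex, so $q_t\in C(t)$. Since $q_t\preceq\hat p$, no feasible point can exclude $q_t$. Hence round $t$ produces a cut $g_t$ with $g_t(q_t)<0$. We show that $g_t$ fails to be sharp for at most $T_2/2$ values of $t$.

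*Step 1: labelling the rounds in which $g_t$ is not sharp.* Fix such a round, and write $\alpha_i=\alpha_i(g_t)$ and $z_i=f_i(q_t)$. By (3.3), $z_i\ge0$, and $z_i=0$ whenever $y_i=0$. Put

$$N_+=\{i\mid\alpha_i>0\},\qquad N_-=\{j\mid\alpha_j<0\},\qquad \Sigma_\pm=\sum_{i\in N_\pm}|\alpha_i|y_i .$$

Since $g_t$ is not sharp, $\Sigma_-\le(1-\varepsilon)\Sigma_+$. Since $g_t(q_t)<0$, some $j\in N_-$ has $z_j>0$, and then $y_j>0$. Thus $\Sigma_+>\Sigma_->0$. Define

$$u_i=\Big\lfloor\frac{M\alpha_iy_i}{\Sigma_+}\Big\rfloor\quad(i\in N_+),\qquad v_j=\Big\lfloor\frac{M|\alpha_j|y_j}{\Sigma_+}\Big\rfloor+1\quad(j\in N_-).$$

Then $0\le u_i\le M$ and $1\le v_j\le M$. For all $i\in N_+$ and $j\in N_-$,

$$u_i|\alpha_j|y_j\le v_j\alpha_iy_i . \tag{3.4}$$

Using $M\varepsilon=2(m+1)$, we obtain

$$0<\sum_j(v_j+1)\le M(1-\varepsilon)+2|N_-|\le M-|N_+|\le\sum_iu_i .$$

Together with $g_t(q_t)<0$, this gives

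$$\sum_{i\in N_+}\sum_{j\in N_-}\big[(v_j+1)\alpha_iz_i-u_i|\alpha_j|z_j\big]=\Big(\sum_j(v_j+1)\Big)\sum_i\alpha_iz_i-\Big(\sum_iu_i\Big)\sum_j|\alpha_j|z_j<0 .$$

So for some $i$ and $j$, writing $u=u_i$ and $v=v_j$, we have

$$(v+1)\alpha_iz_i<u|\alpha_j|z_j . \tag{3.5}$$

In particular, $u\ge1$ and $z_j>0$. Give round $t$ the label $(i,j,u,v)$. There are at most $(m+1)^2M^2$ labels.

*Step 2: comparison with the memory.* For a fixed label, put

$$G=\{g\in\mathcal V\mid\alpha_i(g)>0,\ \alpha_j(g)<0,\ v\alpha_i(g)y_i+u\alpha_j(g)y_j\ge0\},$$

and put $\rho(g)=\alpha_i(g)/|\alpha_j(g)|$ for $g\in G$. If round $t$ has this label, then $g_t\in G$ by (3.4).

Let $g\in R(t)\cap G$. The function $v\alpha_i(g)f_i+u\alpha_j(g)f_j$ belongs to $H(t,B)$ and is nonnegative at $\hat p$. By (3.3) and (3.5),

$$v\rho(g)z_i\ge uz_j>(v+1)\rho(g_t)z_i .$$

Here $z_i>0$, because $uz_j>0$. Consequently,

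$$\rho(g)>(1+1/M)\,\rho(g_t)\qquad\text{for all }g\in R(t)\cap G . \tag{3.6}$$

*Step 3: counting.* For a block $I\subset K$, let $\rho_I$ be the minimum of $\rho$ on $R_I\cap G$, with $\min\emptyset=\infty$. The set $\{g\in G\mid\rho(g)<\rho_I\}$ is a wedge that misses $R_I$. It therefore contains at most $\gamma|S_I|\le\gamma J|I|$ members of $S_I$.

Call a round $s$ with this label *exceptional* if $\rho(g_s)<\rho_I$ for some block $I$ with $s\in I\subset K$. Summing over blocks and labels, and using (3.2), we see that the number of exceptional rounds is at most

$$(m+1)^2M^2\gamma JLT_2\le T_2/4 .$$

Now let $s<t$ be non-exceptional rounds with the same label. Round $s$ lies in a block $I\subset K$ that is used in round $t$. Some $g\in R_I\cap G\subset R(t)$ satisfies $\rho(g)\le\rho(g_s)$. Hence (3.6) gives

$$\rho(g_s)>(1+1/M)\rho(g_t).$$

The coordinates $\alpha_i(g_a)$ and $\alpha_j(g_a)$ are linear forms in $a$. By Lemma 2.3(ii), their absolute values fall into at most $\nu^2$ pairs of dyadic ranges. For a fixed pair, $\rho$ varies by a factor less than $4\le(1+1/M)^{2M}$.

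Each label therefore has at most $2M\nu^2$ non-exceptional rounds. By (3.1), there are at most $T_2/4$ such rounds in all. Adding the exceptional rounds completes the proof. □

### 3.3. Using the sharp cuts to reach a contradiction

*End of the proof of Theorem 3.1.* By Lemma 2.4, for each block $I$ we can choose a basis $B_I\subset B_0\cup R_I$ that covers $B_0\cup R_I$. The functions not covered by $B_I$ form a union of $2(m+1)$ sets of the form

$$\{g\in\mathcal V\mid\pm\alpha_i(g)f_i(\hat p)>g(\hat p)\}.$$

Each of these is empty or an open halfspace, and each misses $R_I$. So $B_I$ covers all but at most $2(m+1)\gamma|S_I|$ members of $S_I$.

Call a cut *regular* if it is covered by $B_I$ for every block $I$ containing the round in which it was found. By (3.2), the number of irregular cuts is at most

$$2(m+1)\gamma JLT\le T/4 .$$

For each epoch, with first round $t_0$, choose a basis in $R(t_0)$ that covers $R(t_0)$. By Proposition 3.2, the epoch contains at least $T_2/2$ cuts that are sharp for this basis. Since there are at most $T_1T_2/4$ irregular cuts, at least $T_1/2$ epochs contain a regular sharp cut.

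Select one such cut from each of these epochs. List them chronologically as $g^1,\dots,g^N$, where $N\ge T_1/2$, and let $B^1,\dots,B^N$ be the bases chosen for their epochs. Sharpness means that

$$\|g^l\|_{B^l}>4(m+1)^3g^l(\hat p). \tag{3.7}$$

Let $s<l$, and let $t_0$ be the first round of the epoch of $g^l$. The cut $g^s$ was found in a block $I$ used in round $t_0$. Then $B_I\subset R(t_0)$, so $B^l$ covers each member of $B_I$. Moreover, $B_I$ covers $g^s$, since $g^s$ is regular. Expanding $g^s$ in $B_I$ and using the triangle inequality, we get

$$\|g^s\|_{B^l}\le(m+1)\|g^s\|_{B_I}\le(m+1)^2g^s(\hat p). \tag{3.8}$$

Divide the selected cuts into classes according to the dyadic range of their value at $\hat p$, with one further class for the value $0$. The map $a\mapsto g_a(\hat p)$ is linear, so by Lemma 2.3(ii) there are at most $\nu+1$ classes.

If $s<l$ belong to the same class, then $g^s(\hat p)\le2g^l(\hat p)$. Hence (3.7) and (3.8) give

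$$2(m+1)\|g^s\|_{B^l}<\|g^l\|_{B^l}.$$

Also $\|g^l\|_{B^l}>0$ by (3.7). Thus $g^l$ lies outside $2(m+1)\operatorname{aco}Y$, where $Y$ is the set of its predecessors in its class.

By Lemma 2.3(iii), each class has at most $(m+1)\nu$ members. Therefore

$$T_1/2\le N\le(m+1)\nu(\nu+1),$$

which contradicts (3.1). So $\hat p$ satisfies (S), and Theorem 3.1 is proved. □

### 3.4. Using the Charnes–Cooper transformation to solve (P)

*Proof of Theorem 1.1.* We apply Theorem 3.1 twice. In both applications, the inequality belonging to $x\in X$ has the form $g_a\ge0$ with $a=(1,x)\in\{0,1\}^{n+1}$. The pricing oracle is then an oracle for (S).

First solve the system

$$w^T(Ax-b)-1\ge0\ \ (x\in X),\qquad w\in\mathbb R^k_+ .$$

By Farkas' lemma, it has a solution exactly when (P) is infeasible. If it has none, we obtain a set $X_1\subset X$ of at most $k+1$ points for which it already has none. By the same lemma, $\operatorname{conv}X_1$ contains a feasible point of (P). Hence

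$$\lambda_0=\min_{x\in X_1}F(x)-1$$

is smaller than the optimal value $\lambda^*$ of (P).

For $Y\subset X$, the Charnes–Cooper transformation turns (P), restricted to $\operatorname{conv}Y$, into

$$(\mathrm L_Y)\qquad\text{Max }\sum_{x\in Y}\mu_x(c^Tx+c_0)\qquad\text{s.t. }\sum_{x\in Y}\mu_x(Ax-b)\le0,\quad\sum_{x\in Y}\mu_x(d^Tx+d_0)=1,\quad\mu\ge0 .$$

The point corresponding to $\mu$ is $\sum_x\mu_xx/\sum_x\mu_x$. The dual of $(\mathrm L_Y)$ is (Q) with $Y$ in place of $X$. In particular, (Q) has optimal value $\lambda^*$.

Now solve the constraints of (Q) in the variables $p=(\lambda-\lambda_0,w)\in\mathbb R^{k+1}_+$. We obtain an optimal solution $(\lambda^*,w^*)$ of (Q), and a set $X_2\subset X$ of at most $k+2$ points that gives the same least solution.

The bound $\lambda\ge\lambda_0$ is inactive at this solution. So (Q) restricted to $X_2$ has value $\lambda^*$, and by duality so has $(\mathrm L_{X_2})$. Enumerating the $2^{O(k)}$ bases of $(\mathrm L_{X_2})$ gives an optimal solution of (P). The stated bounds follow from Section 3.1. □

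*Proof of Theorem 1.2.* Let $X$ be the vertex set of $\{x\ge0\mid Ex\le h\}$. Tardos' algorithm [18] minimizes any rational linear function over this polytope in $\sigma^{O(1)}$ arithmetic operations, independently of $h$ and of the objective. It therefore provides a pricing oracle that returns a vertex together with a basis.

By Cramer's rule, this vertex is $x=\delta^{-1}Zh$. Here $\delta$ is a positive integer and $Z$ is an integer matrix, and $\delta$ and the entries of $Z$ have absolute value $2^{O(\sigma)}$.

In each of the two systems of the preceding proof, the inequality belonging to $x$ reads $\omega_0+\sum_jx_j\omega_j\ge0$, with fixed $\omega_j\in\mathcal V$. After multiplication by $\delta$ it becomes

$$\delta\,\omega_0+\sum_{j,i}Z_{ji}\,h_i\omega_j\ge0 .$$

Write $\delta$ and the entries $Z_{ji}$ in binary. The left side is then a $\{0,\pm1\}$-combination of the fixed functions $2^l\omega_0$ and $2^lh_i\omega_j$, where $0\le l=O(\sigma)$. There are $\sigma^{O(1)}$ such functions.

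Both systems are thus of the form (S), with $n$ replaced by $\sigma^{O(1)}$. The rest of the proof of Theorem 1.1 applies unchanged. □

**Remark 3.3.** In the setting of Theorem 1.2, let $x^*$ be the optimal solution found. Let $\pi$ be an optimal dual solution of the pricing problem at $(\lambda^*,w^*)$. The substitution of [17] turns these into an optimal solution $\big(x^*,(d^Tx^*+d_0)(w^*,\pi)\big)$ of Seshan's dual, within the same operation bound.

**Remark 3.4.** The operation count is exponential in $k$, so the theorems do not give a strongly polynomial algorithm for general linear programming. We have not tried to optimize the exponents of $n$. For constant $k$, the method of [14] also allows $k$ arbitrary rows and $k$ arbitrary columns at the same time. Our proof does not cover that case.

## References

1. J. L. Bentley, J. B. Saxe, *Decomposable searching problems I. Static-to-dynamic transformation*, J. Algorithms, 1 (1980), 301–358.
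2. A. Charnes, W. W. Cooper, *Programming with linear fractional functionals*, Naval Res. Logist. Quart., 9 (1962), 181–186.
3. B. Chazelle, J. Matoušek, *On linear-time deterministic algorithms for optimization problems in fixed dimension*, J. Algorithms, 21 (1996), 579–597.
4. K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 42 (1995), 488–499.
5. E. Cohen, N. Megiddo, *Maximizing concave functions in fixed dimension*, in: Complexity in Numerical Optimization, World Scientific (1993), 74–87.
6. J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, R. Weismantel, *Block-structured integer and linear programming in strongly polynomial and near linear time*, Proc. SODA (2021).
7. D. Dadush, Z. K. Koh, B. Natura, L. A. Végh, *An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems*, arXiv:2004.08634.
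8. G. B. Dantzig, P. Wolfe, *Decomposition principle for linear programs*, Oper. Res., 8 (1960), 101–111.
9. W. Dinkelbach, *On nonlinear fractional programming*, Management Sci., 13 (1967), 492–498.
10. P. Erdős, R. L. Graham, E. Szemerédi, *On sparse graphs with dense long paths*, Comput. Math. Appl., 1 (1975), 365–369.
11. A. Frank, É. Tardos, *An application of simultaneous Diophantine approximation in combinatorial optimization*, Combinatorica, 7 (1987), 49–65.
12. M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).
13. J. Matoušek, *Lectures on Discrete Geometry*, Springer (2002).
14. C. H. Norton, S. A. Plotkin, É. Tardos, *Using separation algorithms in fixed dimension*, J. Algorithms, 13 (1992), 79–98.
15. T. Radzik, *Fractional combinatorial optimization*, in: Handbook of Combinatorial Optimization, Vol. 1, Kluwer (1998), 429–478.
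16. C. R. Seshan, *On duality in linear fractional programming*, Proc. Indian Acad. Sci. (Math. Sci.), 89 (1980), 35–42.
17. Ta Quang Son, Huynh Khoa, *A note on a dual scheme of a linear fractional programming problem*, J. Nonlinear Anal. Optim., 8 (2017), 1–6.
18. É. Tardos, *A strongly polynomial algorithm to solve combinatorial linear programs*, Oper. Res., 34 (1986), 250–256.
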